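\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Len}{Len}

\title{A Partition-Free Density Path That Provably Recovers\\ Modes and Their Weights}
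\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-guided samplers move particles along a prescribed family of unnormalized densities. On multimodal targets, the usual paths can force mass through regions of exponentially small density. We construct a closed-form path, the Tempered Bridge (TB), that avoids this. Evaluating it takes one evaluation of the target, and it uses no mode locations and no estimated partition functions. For every log-smooth target, Langevin diffusion along the TB path converges in total variation in time linear in an effective number of modes $\Lambda$ and polynomial in the dimension, the scale and the inverse accuracy. A mixture of $k$ Gaussians with a common known covariance has $\Lambda\le k$, whatever its means and weights. Hence unadjusted Langevin steps, with no reweighting or resampling, recover all its modes and weights in polynomial time. With Metropolis steps the number of queries is linear in $\Lambda$, and no algorithm can improve this dependence. Population training of a vector field along the path also succeeds in polynomial time, whereas every Log-weighted Shrinkage path requires an exponentially large field on a mixture of two Gaussians. The proofs rest on a sharp $\chi^2$ inequality between the diffusion path and the tempering path of a log-smooth density.
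\end{abstract}

\section{Introduction}

Bayesian computation requires samples from a density $p^*=\hat p/Z$ on $\R^d$ whose partition function $Z$ is unknown. When $p^*$ has several separated modes, a sampler has to find each mode and give it the correct weight. Langevin dynamics aimed directly at $p^*$ can need exponential time for either task.

\citet{fan2024} address both tasks with Path-Guided Particle-based Sampling (PGPS). One fixes a \emph{partition-free} path $\{\hat p_t\}_{t\in[0,1]}$, meaning a family of unnormalized densities that can be evaluated from $\hat p$ and that joins a simple density $p_0$ to the target. Particles follow the path through a learned vector field or, in the training-free version, through Langevin steps alone. Their experiments use a Log-weighted Shrinkage (LwS) path. They leave two problems open: to design a better path, and to prove that training-free PGPS converges.

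Work on related paths has been discouraging. Geometric paths can make Langevin dynamics exponentially slow \citep{chehab2025}, can have exponential Wasserstein action \citep{guo2025b}, and can make training take exponential time \citep{chenliu2026}. The diffusion path preserves mode weights, but it cannot be evaluated in closed form. \citet{mcbride2026} conjecture that no change of path can systematically remove the bottleneck if every stage uses only local dynamics.

We show that a change of path is enough, and that the path can be written in one line. The cost of following it is governed by the quantity
\begin{equation}\label{eq:Lambda}
\Lambda(p^*)=\sup_{0<\beta\le1}\Lambda_\beta(p^*),\qquad
\Lambda_\beta(p^*)=\frac{\int (p^*)^\beta}{\int \varphi_{1/L}^{\,\beta}} .
\end{equation}
Here $L$ is the smoothness of $\ln \hat p$, and $\varphi_s$ is the density of $\Nc(0,s\Id)$. We call $\Lambda$ the \emph{effective number of modes}. It compares the tempered mass of the target with that of the narrowest Gaussian allowed by the smoothness.

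We make three contributions.
\begin{enumerate}
\item We prove that the $\chi^2$ divergence of the diffusion path from the tempering path is at most $\Lambda-1$ for every log-smooth density (Theorem~\ref{thm:chi}). No mixture structure, convexity or isoperimetry is assumed.
\item We introduce the Tempered Bridge path and prove that training-free PGPS converges along it (Theorem~\ref{thm:main}). The cost is polynomial for all Gaussian location mixtures and does not depend on their weights (Corollary~\ref{cor:gmm}). The Metropolis version has the optimal dependence on $\Lambda$ among all algorithms (Theorem~\ref{thm:lower}).
\item We prove that population training of the PGPS loss along this path produces an accurate vector field of polynomial size in polynomial time (Theorem~\ref{thm:train}). For a mixture of two Gaussians, no LwS path admits such a field (Proposition~\ref{prop:lws}).
\end{enumerate}

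\section{Background}

Write $p_t$ for the normalization of $\hat p_t$. A vector field $\phi_t$ transports the path exactly when $\partial_tp_t+\nabla\cdot(p_t\phi_t)=0$. Equivalently, its residual
\[
R_t(\phi_t)=\partial_t\ln\hat p_t-\E_{p_t}[\partial_t\ln\hat p_t]+(\nabla\ln\hat p_t+\nabla)\cdot\phi_t
\]
vanishes. The population loss of PGPS is $\E_{p_t}[R_t^2]$. We measure a field by its \emph{defect} and its \emph{length},
\[
\Def(\phi)=\int_0^1\E_{p_t}|R_t(\phi_t)|\dd t,\qquad
\Len(\phi)=\int_0^1\big(\E_{p_t}\|\phi_t\|^2\big)^{1/2}\dd t .
\]
The defect is the total mass that must be created or destroyed for the field to reproduce the path. It is at most the time integral of the square root of the loss. Neither quantity changes when time is reparametrized.

Throughout, $\TV$ is half the $L^1$ distance and $\osc f=\sup f-\inf f$.

\subsection{Motivation for a New Path}

The LwS path of \citet{fan2024}, with $\gamma$ in place of their $\beta$, is
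\[
\ln\hat p_t^{\mathrm{LwS}}(x)=(1-t)\ln p_0\big((1-\alpha t)x\big)+t\ln\hat p\Big(\frac{x}{\gamma+(1-\gamma)t}\Big),
\qquad \alpha\in[0,1],\ \gamma\in(0,1].
\]
The power $t$ changes the relative weights of the modes until the end of the path, long after barriers have formed between them. Shrinkage brings the modes closer together, but it does not lower the barriers.

\begin{proposition}\label{prop:lws}
There are universal constants $a_0,c>0$ with the following property. Let $a\ge a_0$ and $p^*=\frac1{10}\Nc(0,1)+\frac9{10}\Nc(4a,1)$. For every centered Gaussian $p_0$ and all $\alpha,\gamma$, any field with $\Def(\phi)\le\frac1{10}$ along the LwS path has $\Len(\phi)\ge c\,e^{a^2/8}$.
\end{proposition}

This suggests giving the modes their final weights from the beginning, and keeping a passage between them open until the particles have arrived. The difficulty is to build the passage without knowing where the modes are. All proofs are in Appendix~\ref{app:proofs}.

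\subsection{Related Works}

Residual losses along a prescribed path are also used by \citet{mate2023} and \citet{albergo2025}. \citet{guo2025a} bound the cost of annealed Langevin dynamics by the Wasserstein action of the path. They obtain a polynomial bound for Gaussian mixtures whose means have equal norms. Guarantees along the diffusion path assume access to the scores of the smoothed target \citep{cordero2025,baldassari2026}. The weight-preserving paths of \citet{tawn2020} and \citet{chenliu2026} require the modes to be located first. To our knowledge, no closed-form path was known along which Langevin dynamics samples every Gaussian location mixture in polynomial time.

The closest guarantees concern simulated tempering \citep{marinari1992}. \citet{ge2018} proved that it samples mixtures of translates of a smooth, strongly log-concave density in polynomial time. They also proved that perturbed mixtures with unequal variances require exponentially many queries. \citet{zhou2025} improved the upper bound, with a factor $w_{\min}^{-2}$ in the smallest weight. These algorithms carry a temperature variable and estimate a partition function at each temperature. Their analyses decompose the target into its components. For general log-smooth targets, the bounds of \citet{he2025} and \citet{vacher2025} are exponential in $d$, as any worst-case bound must be.

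Both ingredients of our path have precedents. Sums of tempered densities are used in integrated tempering \citep{gao2008} and in the infinite-switch limit of simulated tempering \citep{martinsson2019}, where their coefficients are learned adaptively. The arithmetic path $(1-t)p_0+t\hat p$ is studied for estimating $Z$ by \citet{chehab2023}, and for log-Lipschitz tilts of a Gaussian in \citet{tilting2026}. Our contribution is a fixed choice of coefficients, together with a proof that it works for every log-smooth target. That proof combines the weighted $L^2$ method for heat kernels \citep{davies1987,grigoryan1997} with the logarithmic Sobolev inequality \citep{gross1975}. It leads to a weak Poincar\'e inequality of the kind studied by \citet{rockner2001}.

\section{Sampling along the Tempered Bridge}

We write the normalized target as
\[
p^*=(L/2\pi)^{d/2}e^{-V}.
\]
The sampler knows $V$ only up to an additive constant. It is given $\hat p$ and the three numbers $L,M,K$ in the following assumption.

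\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(1)] \textbf{Regularity}: $V\ge0$, and $\sqrt{2V}$ is $\sqrt L$-Lipschitz.
\item[(2)] \textbf{Second moment}: $\E_{p^*}\|x\|^2\le M$, where $LM\ge1$.
\item[(3)] \textbf{Effective number of modes}: $\Lambda(p^*)\le K$.
\end{enumerate}
\end{assumption}

Condition (1) is weaker than the usual smoothness assumption.

\begin{proposition}\label{prop:smooth}
Condition (1) holds if $\ln\hat p+\frac L2\|x\|^2$ is finite and convex. In particular, it holds if $\nabla\ln\hat p$ is $L$-Lipschitz.
\end{proposition}

Rescaling $x$ by $\sqrt L$ leaves $\Lambda$ unchanged and replaces $(L,M)$ by $(1,LM)$. \emph{From now on we take $L=1$.}

\subsection{Selection of Path}

Given an accuracy $\varepsilon\in(0,1)$, define $\delta\in(0,\frac14)$ by $8\delta\log_2(2/\delta)=\varepsilon$. Set
\[
S=\frac M{\delta^2},\qquad J=\lceil(d+1)\ln(1+2S)\rceil+1,\qquad
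\beta_j=\Big(1+\frac1d\Big)^{-j},\qquad c_\beta=\frac{\beta^{d/2}}{(2\pi)^{(1-\beta)d/2}} .
\]
With $p_0=\varphi_S$, the \emph{Tempered Bridge} path is
\begin{equation}\label{eq:path}
\hat p_t^{\mathrm{TB}}(x)=(1-t)\,p_0(x)+t\,\hat p(x)
+\frac{\delta}{KJ}\sum_{j=1}^Jc_{\beta_j}(1-t)^{1-\beta_j}\big(t\,\hat p(x)\big)^{\beta_j}.
\end{equation}
It equals $p_0$ at $t=0$ and $\hat p$ at $t=1$. Its value and score at $x$ require only the value and score of $\hat p$ at $x$; see Appendix~\ref{app:impl}.

The first two terms contain the target with its correct weights at all times. The sum is the \emph{bridge}. It holds at most a fraction $\delta$ of the mass, so it hardly affects those weights. Its role is to conduct particles from $p_0$ to the modes.

The coefficient $c_\beta=1/\int\varphi_1^\beta$ is the one that maps $\Nc(\theta,\Id)$ to $\Nc(\theta,\Id/\beta)$ for every $\theta$. Where LwS dilates the whole target about the origin, the bridge in effect dilates each mode about its own unknown center.

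\subsection{Training-free Deployment}

Multiplying $\hat p$ by a constant only reparametrizes the normalized path, which depends on $t$ through
\[
z=\frac{Zt}{1-t}.
\]
Almost all the mass moves while $z$ is between $\delta$ and $1/\delta$. The sampler does not know when this happens. Algorithm~\ref{alg} therefore doubles the odds $t/(1-t)$ at each stage, over a range wide enough to contain that window.

\begin{algorithm}[h]
\caption{Training-free PGPS along the TB path}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Density $\hat p$, bounds $M$ and $K$, accuracy $\varepsilon$;
\STATE Multiply $\hat p$ by a constant so that $\hat p(0)=(2\pi)^{-d/2}$;
\STATE Draw each particle independently from $p_0$, and set $I\gets\lceil\log_2(e^{2M}/\delta^2)\rceil$;
\FOR{$i=1,\dots,I$}
\STATE Define $t_i$ by $t_i/(1-t_i)=2^i\delta e^{-2M}$;
\STATE Move each particle independently by local dynamics targeting $\hat p^{\mathrm{TB}}_{t_i}$;
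\ENDFOR
\STATE {\bfseries Output:} The particles;
\end{algorithmic}
\end{algorithm}

We consider three kinds of local dynamics for a density $\rho$.
\begin{itemize}
\item \emph{Langevin diffusion} is $\mathrm dX_u=\nabla\ln\rho(X_u)\dd u+\sqrt2\dd B_u$.
\item An \emph{unadjusted Langevin step}, as used by \citet{fan2024}, is $x\gets x+h\nabla\ln\rho(x)+\sqrt{2h}\,\xi$ with $\xi\sim\varphi_1$.
\item A \emph{Metropolis step} stays at $x$ with probability $\frac12$. Otherwise it proposes $x+y$ and accepts with probability $\min\{1,\rho(x+y)/\rho(x)\}$. The coordinates of $y$ are independent, each with density $d\cos^2(\pi du/2)$ on $|u|\le1/d$.
\end{itemize}

\section{Theoretical Analysis}

Adding Gaussian noise carries $p^*$ to a distribution close to $p_0$. The intermediate densities $p^**\varphi_s$ thus form a route between the two, but we cannot evaluate them. Our first theorem shows that the terms of the bridge,
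\[
G_\beta=c_\beta\,(p^*)^\beta=(\beta/2\pi)^{d/2}e^{-\beta V},\qquad\int G_\beta=\Lambda_\beta(p^*),
\]
cover this route.

\begin{theorem}[Tempering covers diffusion]\label{thm:chi}
Under Assumption~\ref{ass}(1), for every $s\ge0$ and $\beta=1/(1+s)$,
\begin{equation}\label{eq:chi}
\int\frac{(p^**\varphi_s)^2}{G_\beta}\le1 .
\end{equation}
Equivalently, when $\Lambda_\beta(p^*)$ is finite,
\[
1+\chi^2\Big(p^**\varphi_s\,\Big\|\,\frac{(p^*)^\beta}{\int(p^*)^\beta}\Big)\le\Lambda_\beta(p^*).
\]
Equality holds for $p^*=\Nc(\theta,\Id)$.
\end{theorem}

The sharp constant matters here. Losing a constant factor in each coordinate would make all the bounds below exponential in $d$.

Define
\[
T=112\,KdJM\delta^{-6}=\Ot(Kd^2M\varepsilon^{-6}),
\]
where $\Ot$ hides universal constants and powers of $\ln(2M/\varepsilon)$.

\begin{theorem}[Convergence of training-free PGPS]\label{thm:main}
Under Assumption~\ref{ass}, the particles returned by Algorithm~\ref{alg} are independent. Their common law is within total variation distance $\varepsilon$ of $p^*$ in each of the following cases.
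\begin{enumerate}
\item[(a)] Each stage runs Langevin diffusion for time $T$. The total time is $\Ot(Kd^2M^2\varepsilon^{-6})$.
\item[(b)] Each stage takes $\lceil64d^2T\rceil$ Metropolis steps. A particle uses $\Ot(Kd^4M^2\varepsilon^{-6})$ evaluations of $\hat p$.
\item[(c)] In addition, $V\in C^2$ and $-H\,\Id\preceq\nabla^2V\preceq\Id$ with $H\ge1$. Each stage takes $n=\lceil I^2T^2B/\delta^2\rceil$ unadjusted Langevin steps of size $T/n$, where $B=2dH^2+2(d+2)^2$. A particle uses $\Ot\big(K^2d^5(d+H^2)M^5\varepsilon^{-14}\big)$ evaluations of $\hat p$ and its gradient.
\end{enumerate}
\end{theorem}

No barrier height, Poincar\'e constant or smallest weight appears in these bounds. The factor $K$ in (b) cannot be avoided by training, reweighting or any other method.

\begin{theorem}[Optimal dependence on $\Lambda$]\label{thm:lower}
Let $d\ge1$, $K\ge3$ and $M=10^4dK^{2/d}\ln K$. Consider the targets for which $\ln\hat p+\frac12\|x\|^2$ is convex, $\Lambda\le K+1$, and the second moment is at most $M$. Any randomized algorithm that samples all of them within total variation distance $\frac14$ makes at least $K/14-1$ queries in the worst case. This holds even if a query also returns all derivatives of $\hat p$ that exist at the queried point.
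\end{theorem}

For $K\le d^{O(d)}$ this $M$ is polynomial in $d$. In that range, Theorems~\ref{thm:main}(b) and~\ref{thm:lower} match up to a polynomial in $d$.

We turn to the learned version of PGPS. Following \citet{chenliu2026}, we model training at each $t$ as the gradient flow of $\frac12\E_{p_t}[R_t^2]$ over vector fields in $L^2(p_t)$:
\begin{equation}\label{eq:train}
\partial_u\phi_t^u=\nabla R_t(\phi_t^u),\qquad\phi_t^0=0 .
\end{equation}
They show that such training can take time $\Omega(e^{d/8})$ on a geometric path to a mixture of two Gaussians.

\begin{theorem}[Training along the TB path]\label{thm:train}
Under Assumption~\ref{ass}, the solution of \eqref{eq:train} along the TB path satisfies
\[
\Def(\phi^T)\le\varepsilon,\qquad\Len(\phi^T)\le6\sqrt{JT}.
\]
If the path is parametrized by $\tau=\ln\frac t{1-t}$, the population loss integrated over $\tau\in\R$ is also at most $\varepsilon$.
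\end{theorem}

\section{Examples}

The following rules bound the effective number of modes. Call a density $\nu$ \emph{admissible} if $\ln\nu+\frac12\|x\|^2$ is finite and convex. By Proposition~\ref{prop:smooth}, admissible densities satisfy Assumption~\ref{ass}(1).

\begin{proposition}\label{prop:examples}
Each of the following densities is admissible.
\begin{enumerate}
\item[(i)] A finite mixture $\sum_iw_i\nu_i$ of admissible densities. It has $\Lambda\le\sum_i\Lambda(\nu_i)$.
\item[(ii)] A Gaussian $\Nc(\theta,\Sigma)$ with $\Sigma\succeq\Id$. It has $\Lambda=(\det\Sigma)^{1/2}$.
\item[(iii)] A convolution $\sigma*\varphi_1$, where $\sigma$ is any probability measure on a curve of length $\ell$. It has $\Lambda\le1+\ell/\sqrt{2\pi}$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian Mixtures: Mode Discovery and Weight Recovery}

\begin{corollary}\label{cor:gmm}
Let $p^*=\sum_{i=1}^kw_i\,\Nc(\theta_i,\Id)$ with arbitrary weights and $\|\theta_i\|\le r$. Then Theorems~\ref{thm:main} and~\ref{thm:train} hold with $K=k$, $M=d+r^2$ and $H=\max\{1,r^2\}$. In particular, unadjusted Langevin steps along the TB path sample $p^*$ in time polynomial in $k$, $d$, $r$ and $1/\varepsilon$.
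\end{corollary}

A known common covariance reduces to the identity by a linear change of variables. Since the guarantee is in total variation, every region receives its correct probability up to $\varepsilon$.

The corollary covers the target of Proposition~\ref{prop:lws}, so it separates the TB path from all LwS paths by an exponential factor. It also shows that the conjecture of \citet{mcbride2026}, read as a statement about all paths, fails even among closed-form paths. The Metropolis bound is linear in $k$, whereas the bound of \citet{zhou2025} for simulated tempering has a factor $w_{\min}^{-2}\ge k^2$.

\subsection{Unequal Covariances and Curved Modes}

For Gaussian components with covariances $\Sigma_i\succeq\Id$, one may take $K=\sum_i(\det\Sigma_i)^{1/2}$. Two spherical components with variance ratio $\kappa$ therefore cost $\kappa^{d/2}$ times a polynomial. The hard instances of Theorem~\ref{thm:lower} lie within a factor of two of such mixtures.

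Rule (iii) covers continuous families of modes. Consider a Gaussian-blurred distribution on $k$ rings, spirals or other curves of total length $\ell$. It has $\Lambda\le k+\ell/\sqrt{2\pi}$ in every dimension, however the mass is spread along the curves.

\section{Conclusion}

Local dynamics along one closed-form path can find and correctly weight the modes of any log-smooth target, at a cost governed by its effective number of modes. This gives an answer to both problems left open by \citet{fan2024}.

The results have limitations. The exponents in $d$, $M$ and $1/\varepsilon$ are larger than those of \citet{zhou2025}, and we report no experiments. The quantity $\Lambda$ can be exponential for an easy target, such as a single anisotropic Gaussian that has not been preconditioned. Our bounds therefore do not subsume log-concave sampling, or the guarantees for mixtures of non-Gaussian translates. Theorem~\ref{thm:train} concerns approximate transport and population training over all vector fields. It does not treat a particular network or finitely many training particles.

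We do not know whether a single closed-form path can handle mixtures of translates of an unknown log-concave shape.

\appendix

\section{Implementation of the TB Path}\label{app:impl}

Let $\omega_0(x),\omega_*(x),\omega_1(x),\dots,\omega_J(x)$ be the fractions of $\hat p_t^{\mathrm{TB}}(x)$ contributed by the $J+2$ terms of \eqref{eq:path}, in order. They are obtained from $\ln p_0(x)$ and $\ln\hat p(x)$ by one softmax. The score is
\[
\nabla\ln\hat p_t^{\mathrm{TB}}(x)=-\omega_0(x)\,\frac xS+g(x)\,\nabla\ln\hat p(x),\qquad
g=\omega_*+\sum_{j=1}^J\beta_j\omega_j\in[0,1].
\]
Thus $g$ acts as an inverse temperature that depends on the position. Each step costs one query and $O(d+J)$ further operations.

\section{Proofs}\label{app:proofs}

Throughout, $\mu_s=p^**\varphi_s$ and $\mu_0=p^*$.

\subsection{Proof of Proposition~\ref{prop:lws}}

We adapt the test-function argument of \citet{chenliu2026} to allow a dilation and a nonzero residual.

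For $t\in[\frac12,1]$ put $s_t=\gamma+(1-\gamma)t$. Then $s_t\ge\frac12$ and $0\le\dot s_t\le1$. If $X_t\sim p_t$, then $Y_t=X_t/s_t$ has density proportional to $p^*(y)^te^{-\lambda_ty^2}$ for some $\lambda_t\ge0$. The estimates below are uniform in $\lambda_t$, because $e^{-\lambda_ty^2}$ is nonincreasing in $|y|$.

Let $a\ge1$. On $[a,3a]$ we have $(p^*)^t\le e^{-a^2/4}$. On $[-1,1]$, $(p^*)^t$ is at least a positive universal constant. Hence
\[
\zeta:=\sup_{1/2\le t\le1}\Pb(a\le Y_t\le3a)=O(ae^{-a^2/4}).
\]
At $t=\frac12$ we use
\[
\sqrt{0.1\,\varphi_1(y)}\le\sqrt{p^*(y)}\le\sqrt{0.1\,\varphi_1(y)}+\sqrt{0.9\,\varphi_1(y-4a)}
\]
to obtain, as $a\to\infty$,
\[
\frac{\Pb(|Y_{1/2}|>a)}{\Pb(|Y_{1/2}|\le a)}\le\frac{\int_{|y|>a}\sqrt{p^*}}{\int_{|y|\le a}\sqrt{p^*}}\le3+o(1).
\]

Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,a]$, $\chi=1$ on $[3a,\infty)$ and $0\le\chi'\le1/a$. Put $m(t)=\E\chi(Y_t)$. Then $m(\frac12)\le\frac34+o(1)$ and $m(1)\ge\frac9{10}-o(1)$. We may assume that $\Len(\phi)$ is finite. Since $\partial_tp_t+(p_t\phi_t)'=R_tp_t$, integration by parts gives
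\[
m'(t)=s_t^{-1}\,\E\big[\chi'(Y_t)\big(\phi_t(X_t)-\dot s_tY_t\big)\big]+\E\big[\chi(Y_t)R_t(X_t)\big].
\]
Integrating over $[\frac12,1]$ and applying Cauchy--Schwarz,
\[
\tfrac3{20}-o(1)\le\tfrac2a\sqrt\zeta\,\Len(\phi)+6\zeta+\tfrac1{10}.
\]
For large $a$ this gives $\Len(\phi)\ge c\,e^{a^2/8}$. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Take $L=1$. The function $V-\frac12\|x\|^2$ is concave, so it is the infimum of its affine majorants. Hence $V$ is an infimum of functions $c+\frac12\|x-\theta\|^2$. For each of them, $1=\int p^*\ge e^{-c}$, so $c\ge0$. It follows that $V\ge0$, and that $\sqrt{2V}$ is an infimum of the $1$-Lipschitz functions $(2c+\|x-\theta\|^2)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:chi}}

We use the Euclidean logarithmic Sobolev inequality \citep[Theorem~8.14]{lieb2001}. For nonzero $u\in H^1(\R^d)$, $F=\int u^2$ and any $\beta>0$, it states that
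\begin{equation}\label{eq:lsi}
\int u^2\ln\frac{u^2}F+\Big(d+\frac d2\ln\frac{2\pi}\beta\Big)F\le\frac2\beta\int\|\nabla u\|^2 .
\end{equation}

Fix $n\ge1$ and let $V_n=\min\{V,n\}$. By Assumption~\ref{ass}(1), $V_n$ is bounded and Lipschitz, and $\|\nabla V_n\|^2\le2V_n$ almost everywhere. With $\beta=1/(1+s)$, define
\[
\psi=\beta V_n+\frac d2\ln\frac{2\pi}\beta,\qquad u=\mu_se^{\psi/2},\qquad F(s)=\int u^2=\int\mu_s^2e^\psi .
\]
The density $p^*$ is bounded, so it lies in $L^2$. The map $s\mapsto\mu_s$ is therefore continuous into $L^2$ on $[0,\infty)$. For $s>0$ it is continuously differentiable, with $\mu_s\in H^2$ and $\partial_s\mu_s=\frac12\Delta\mu_s$. Thus $F$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, where also $u\in H^1$. At time zero,
\[
F(0)=\int p^*e^{V_n-V}\le1 .
\]

For $s>0$, integration by parts gives
\[
\int\mu_se^\psi\Delta\mu_s=-\int\nabla(ue^{\psi/2})\cdot\nabla(ue^{-\psi/2})=-\int\|\nabla u\|^2+\frac14\int u^2\|\nabla\psi\|^2 .
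\]
We have $\|\nabla\psi\|^2\le2\beta^2V_n$. Since $\partial_s\beta=-\beta^2$, we also have $\partial_s\psi=-\beta^2V_n+d\beta/2$. Therefore
\[
F'\le-\int\|\nabla u\|^2-\frac{\beta^2}2\int u^2V_n+\frac{d\beta}2F .
\]
Bound the first term by \eqref{eq:lsi}. The terms $\pm d\beta F/2$ cancel, and we are left with
\[
F'\le-\frac\beta2\int u^2\Big(\ln\frac{u^2}F+\psi\Big)=-\frac\beta2\int u^2\ln\frac{v^2}F,\qquad v=\mu_se^\psi .
\]
Under the probability density $u^2/F$, the mean of $1/v$ is $F^{-1}\int\mu_s=1/F$. By Jensen's inequality, the mean of $\ln v$ is at least $\ln F$. Hence
\[
F'\le-\frac\beta2F\ln F .
\]
So $F'<0$ whenever $F>1$. Since $F(0)\le1$, it follows that $F(s)\le1$ for all $s$.

As $n\to\infty$, $e^\psi$ increases to $1/G_\beta$, and monotone convergence gives \eqref{eq:chi}. If $p^*=\Nc(\theta,\Id)$, then $\mu_s=G_\beta$ and equality holds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

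Dividing \eqref{eq:path} by $1-t$ gives
\[
w_z=p_0+zp^*+\frac\delta{KJ}\sum_{j=1}^Jz^{\beta_j}G_{\beta_j},\qquad z=\frac{Zt}{1-t}.
\]
Put $W_z=\int w_z$ and $\rho_z=w_z/W_z$, with $\rho_0=p_0$ and $\rho_\infty=p^*$. Then $\rho_z$ is a mixture of $p_0$, $p^*$ and the normalized $G_{\beta_j}$, with weights
\[
m_0=\frac1{W_z},\qquad m_*=\frac z{W_z},\qquad m_j=\frac{\delta\Lambda_{\beta_j}}{KJ}\,\frac{z^{\beta_j}}{W_z}\quad(1\le j\le J).
\]
Since $\Lambda_\beta\le K$ and $z^\beta\le1+z$,
\begin{equation}\label{eq:mass}
1+z\le W_z\le(1+\delta)(1+z),\qquad m_j\le\delta/J .
\end{equation}

We first show that the path hardly moves outside a window of values of $z$. We then show that local dynamics mix inside the window.

\begin{lemma}\label{lem:outside}
$\displaystyle\int_{(0,\delta)\cup(1/\delta,\infty)}\|\partial_z\rho_z\|_{L^1}\dd z\le8\delta$.
\end{lemma}

\begin{proof}
The integral is at most the sum of the variations of the weights over the two intervals.

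The function $\ln W_z$ is convex in $\ln z$, so $\ln m_j$ is concave in $\ln z$. Each $m_j$ is therefore unimodal, and its variation on $(0,\infty)$ is at most $2\delta/J$. These weights contribute at most $2\delta$.

The weight $m_0$ is decreasing and $m_*$ is increasing. For $z\le\delta$, \eqref{eq:mass} gives $m_*\le\delta$ and $m_0\ge1-2\delta$. For $z\ge1/\delta$, it gives $m_0\le\delta$ and $m_*\ge1-2\delta$. These two weights contribute at most $6\delta$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $A=14KJ/\delta^2$. If $\delta\le z\le2/\delta$, $0\le s\le2S$ and $\|y\|^2\le1/d$, then
\[
G_{1/(1+s)}(x)\le A\,\rho_z(x+y)\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Put $q=1+1/d$ and $\beta=1/(1+s)$. Let $j\ge1$ be the least integer with $\beta_j\le\beta/q$, so that $\beta_j>\beta/q^2$. Since $\ln q\ge1/(d+1)$, we have $q^{J-1}\ge1+2S$, and hence $j\le J$. By Assumption~\ref{ass}(1),
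\[
V(x+y)\le\tfrac12\big(\sqrt{2V(x)}+\|y\|\big)^2\le qV(x)+\tfrac{d+1}2\|y\|^2\le q\big(V(x)+\tfrac12\big).
\]
Thus $\beta_jV(x+y)\le\beta V(x)+\frac12$, and
\[
G_{\beta_j}(x+y)\ge q^{-d}e^{-1/2}G_\beta(x)\ge e^{-3/2}G_\beta(x).
\]
Next, $z^{\beta_j}\ge\min\{1,z\}$. By \eqref{eq:mass} and $\delta\le\frac14$,
\[
\frac{W_z}{\min\{1,z\}}\le(1+\delta)\Big(1+\frac2\delta\Big)\le\frac3\delta .
\]
Hence $\rho_z\ge\delta^2G_{\beta_j}/(3KJ)$. The claim follows from $3e^{3/2}<14$.
\end{proof}

Let $\eta$ be the density of the Metropolis increment. The Dirichlet forms of the diffusion and of the Metropolis step for $\rho_z$ are
\[
\Ec(f)=\int\|\nabla f\|^2\rho_z,\qquad
\Ec^{\mathrm M}(f)=\frac14\iint\big(f(x+y)-f(x)\big)^2\min\{\rho_z(x),\rho_z(x+y)\}\,\eta(y)\dd y\dd x .
\]

\begin{lemma}[Weak Poincar\'e inequality]\label{lem:wpi}
Let $\delta\le z\le2/\delta$. Every bounded $f\in H^1(\rho_z)$ satisfies
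\[
\|f-\E_{\rho_z}f\|_{L^1(\rho_z)}\le\delta\sqrt{T\,\Ec(f)}+3\delta\osc f .
\]
For every bounded measurable $f$, the same bound holds with $64d^2\Ec^{\mathrm M}(f)$ in place of $\Ec(f)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the diffusion path.} Let $X\sim p^*$ and $\xi\sim\varphi_1$ be independent, and let $Y=\sqrt S\,\xi\sim p_0$. Put
\[
D(f)=\E|f(X)-f(X+Y)| .
\]
The laws of $(X,Y)$ and $(X,X+Y)$ are at total variation distance at most $\E\|X\|/\sqrt{2\pi S}\le\delta/2$. Hence
\[
\E|f(X)-f(Y)|\le D(f)+\tfrac\delta2\osc f .
\]

Draw $U$ and $U'$ independently from the mixture $\rho_z$. With probability at least $1-2\delta$, each comes from $p_0$ or $p^*$. Given any such pair of components, the mean of $|f(U)-f(U')|$ is at most $2\E|f(X)-f(Y)|$. When the two components agree, this follows by inserting an independent draw from the other component. Therefore
\begin{equation}\label{eq:red}
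\|f-\E_{\rho_z}f\|_{L^1(\rho_z)}\le\E|f(U)-f(U')|\le2D(f)+3\delta\osc f .
\end{equation}

\emph{Step 2: the gradient form.} Let $q=1+1/d\le2$. Then
\[
\frac{\|\xi\|\,\varphi_1(\xi)}{\varphi_q(\xi)}=q^{d/2}\|\xi\|\,e^{-\|\xi\|^2/(2(d+1))}\le\sqrt{d+1}\le\sqrt{2d}.
\]
Integrating $\nabla f$ along the segment from $X$ to $X+\sqrt S\,\xi$ gives
\begin{equation}\label{eq:segment}
D(f)\le\int_0^{\sqrt S}\E\big[\|\xi\|\,\|\nabla f(X+u\xi)\|\big]\dd u\le\sqrt{2dS}\,\sup_{s\le2S}\int\|\nabla f\|\,\mu_s .
\end{equation}
By Cauchy--Schwarz and Theorem~\ref{thm:chi}, every measurable $\Gamma\ge0$ satisfies
\begin{equation}\label{eq:cs}
\int\sqrt\Gamma\,\mu_s\le\Big(\int\Gamma\,G_{1/(1+s)}\Big)^{1/2}.
\end{equation}
Take $\Gamma=\|\nabla f\|^2$ and apply Lemma~\ref{lem:dom} with $y=0$. This gives $2D(f)\le\sqrt{8dSA\,\Ec(f)}$. Since $8dSA=\delta^2T$, the first claim follows from \eqref{eq:red}.

\emph{Step 3: the Metropolis form.} The density $\eta$ is $C^1$ and is supported in $\|y\|^2\le1/d$. The coordinates $-\pi d\tan(\pi dy_l/2)$ of its score are independent and centered, with variance $\pi^2d^2$. Define
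\[
\tilde f(x)=\int f(x+y)\eta(y)\dd y,\qquad\Gamma(x)=\int\big(f(x+y)-f(x)\big)^2\eta(y)\dd y .
\]
Then $\nabla\tilde f(x)=-\int(f(x+y)-f(x))\nabla\eta(y)\dd y$. By Cauchy--Schwarz, applied in each unit direction for the gradient,
\[
|f-\tilde f|\le\sqrt\Gamma,\qquad\|\nabla\tilde f\|\le\pi d\sqrt\Gamma .
\]
Lemma~\ref{lem:dom}, applied with both $0$ and $y$, gives $\int\Gamma\,G_{1/(1+s)}\le4A\,\Ec^{\mathrm M}(f)$ for $s\le2S$. Using \eqref{eq:segment} for $\tilde f$, then \eqref{eq:cs}, and finally $S\ge16$,
\[
D(f)\le D(\tilde f)+\int|f-\tilde f|\,(\mu_0+\mu_S)
\le\big(\pi d\sqrt{2dS}+2\big)\sqrt{4A\,\Ec^{\mathrm M}(f)}
\le8d\sqrt{2dSA\,\Ec^{\mathrm M}(f)} .
\]
Thus $2D(f)\le\delta\sqrt{64d^2T\,\Ec^{\mathrm M}(f)}$, and \eqref{eq:red} gives the second claim.
\end{proof}

The drift $\nabla\ln\rho_z$ has at most linear growth, since $\|\nabla V\|\le\sqrt{2V}$. The diffusion therefore does not explode. Let $P_u$ be its semigroup, which is symmetric in $L^2(\rho_z)$.

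\begin{lemma}\label{lem:mix}
Let $\delta\le z\le2/\delta$. Let $\mathsf P$ be either $P_T$ or the kernel of $n\ge64d^2T$ Metropolis steps for $\rho_z$. Then every bounded $f$ satisfies
\[
\|\mathsf Pf-\E_{\rho_z}f\|_{L^1(\rho_z)}\le4\delta\osc f .
\]
\end{lemma}

\begin{proof}
Since $\lambda e^{-2\lambda T}\le1/T$ for $\lambda\ge0$, the spectral theorem gives $T\Ec(P_Tf)\le\Var f\le(\osc f)^2$. The Metropolis step is reversible and lazy, so its spectrum lies in $[0,1]$. On that interval $(1-\lambda)\lambda^{2n}\le1/n$, which gives $n\Ec^{\mathrm M}(\mathsf Pf)\le(\osc f)^2$. In both cases, apply Lemma~\ref{lem:wpi} to $\mathsf Pf$ and use $\osc\mathsf Pf\le\osc f$.
\end{proof}

\paragraph{The stages cover the window.}
After the rescaling in Algorithm~\ref{alg}, $Z=e^{V(0)}\ge1$. Assumption~\ref{ass}(1) gives $V(0)\le2V(x)+\|x\|^2$ for all $x$. Also
\[
0\le\KL(p^*\|\varphi_1)=\E_{p^*}\big[\tfrac12\|x\|^2-V\big],
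\]
so $\E_{p^*}V\le M/2$ and $V(0)\le2M$. The values $z_i=Z\,2^i\delta e^{-2M}$ therefore satisfy $z_0\le\delta$ and $z_I\ge1/\delta$.

\paragraph{Proof of (a) and (b).}
Let $\mathsf P_i$ be the Markov kernel of stage $i$, and let $q_I$ be the output law. Markov kernels contract total variation, so
\begin{equation}\label{eq:telescope}
\TV(q_I,p^*)\le\TV(p_0,\rho_{z_0})+\sum_{i=1}^I\TV(\rho_{z_{i-1}}\mathsf P_i,\rho_{z_i})+\TV(\rho_{z_I},p^*).
\end{equation}

Consider first a stage with $z_i<\delta$ or $z_i>2/\delta$. Since $\mathsf P_i$ preserves $\rho_{z_i}$, its term is at most $\TV(\rho_{z_{i-1}},\rho_{z_i})$. The intervals $(z_{i-1},z_i)$ of these stages, together with $(0,z_0)$ and $(z_I,\infty)$, are disjoint subsets of $(0,\delta)\cup(1/\delta,\infty)$. By Lemma~\ref{lem:outside}, these stages and the two end terms contribute at most $4\delta$.

At most $2\log_2(2/\delta)$ stages have $z=z_i\in[\delta,2/\delta]$. Since $w_{z/2}\le w_z\le2w_{z/2}$, the ratio $f=\rho_{z/2}/\rho_z$ takes values in $[c/2,c]$, where $c=W_z/W_{z/2}\le2$. Thus $\osc f\le1$. By reversibility, $\rho_{z/2}\mathsf P_i$ has density $\mathsf P_if$ with respect to $\rho_z$. Lemma~\ref{lem:mix} bounds the term of this stage by $2\delta$.

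Altogether,
\begin{equation}\label{eq:total}
\TV(q_I,p^*)\le4\delta+4\delta\log_2(2/\delta)\le\varepsilon-\delta .
\end{equation}
The stated costs follow from $I=O(M+\ln(1/\delta))$, $J=O(d\ln(M/\delta))$ and $1/\delta=\Ot(1/\varepsilon)$.

\paragraph{Proof of (c).}
Fix a stage, and write $\rho=\rho_{z_i}$ and $b=\nabla\ln\rho$. The drift $b$ is $C^1$ with at most linear growth. We first show that
\begin{equation}\label{eq:hess}
\E_\rho\|\nabla b\|_F^2\le B .
\end{equation}

Each normalized mixture component of $\rho$ has the form $e^{-U}$ with $-H\,\Id\preceq\nabla^2U\preceq\Id$. Let $0\le\chi\le1$ be a smooth, compactly supported cutoff, and put $a^4=\int\chi^4\|\nabla U\|^4e^{-U}$. Integration by parts and H\"older's inequality give
\[
a^4=\int\nabla\cdot\big(\chi^4\|\nabla U\|^2\nabla U\big)e^{-U}\le(d+2)a^2+4\|\nabla\chi\|_\infty a^3 .
\]
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ yields $\int\|\nabla U\|^4e^{-U}\le(d+2)^2$. In particular $b\in L^2(\rho)$.

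With the fractions $\omega_l(x)$ of Appendix~\ref{app:impl},
\[
\nabla b=-\sum_l\omega_l\nabla^2U_l+\operatorname{Cov}_\omega(\nabla U_l).
\]
The Frobenius norm of a covariance matrix is at most its trace. Hence
\[
\|\nabla b\|_F^2\le2dH^2+2\sum_l\omega_l\|\nabla U_l\|^4 .
\]
Integrating and using $\omega_l\rho=m_le^{-U_l}$ proves \eqref{eq:hess}.

For the stationary diffusion, the spectral theorem applied to each coordinate of $b$ now gives
\[
\E\|b(X_u)-b(X_0)\|^2=2\langle b,b-P_ub\rangle_{L^2(\rho)}\le2uB .
\]
We compare the diffusion with its Euler scheme by Girsanov's theorem, as in \citet{dalalyan2017}. Start both from $\rho_{z_{i-1}}$. The relative entropy of the law of the diffusion with respect to that of the interpolated scheme is at most
\[
\frac14\int_0^T\E\|b(X_u)-b(X_{h\lfloor u/h\rfloor})\|^2\dd u\le\frac{ThB}2 .
\]
Here the expectation is under the diffusion. The entropy bound follows by stopping on exit from large balls and using lower semicontinuity. The displayed inequality uses $\rho_{z_{i-1}}\le2\rho$ to compare with the stationary diffusion.

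By Pinsker's inequality, the two laws at time $T$ differ by at most $\frac12\sqrt{ThB}\le\delta/I$ in total variation. Inequality \eqref{eq:telescope} holds for arbitrary kernels, and replacing the diffusion by the scheme adds at most $\delta/I$ to each of its $I$ stage terms. Together with \eqref{eq:total}, this proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a narrow Gaussian under a wide one, following \citet{ge2018}. Drawing its location from a suitable Gaussian gives the sharp dependence on $K$.

Let $\kappa=K^{2/d}$ and $\sigma^2=400\kappa\ln K$, and draw $\theta\sim\Nc(0,\sigma^2\Id)$. Define
\[
\hat p_\theta=\max\{\varphi_\kappa,\ \varphi_1(\cdot-\theta)\},\qquad
U_\theta=\{x:\varphi_1(x-\theta)\ge\varphi_\kappa(x)\},
\]
and let $p_\theta$ be the normalization of $\hat p_\theta$. Its partition function lies in $[1,2]$, so $p_\theta\le\varphi_\kappa+\varphi_1(\cdot-\theta)$.

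\emph{The target is usually in the class.} The function $\ln\hat p_\theta+\frac12\|x\|^2$ is a maximum of two convex functions. Subadditivity of $u\mapsto u^\beta$ gives $\Lambda_\beta(p_\theta)\le K^{1-\beta}+1$. The second moment is at most $d\kappa+d+\|\theta\|^2$. This is at most $M$ when $\|\theta\|^2\le20d\sigma^2$, an event of probability at least $0.95$.

\emph{A fixed point is rarely in $U_\theta$.} Let $\lambda=(\kappa-1)/\sigma^2$, so that $1+\lambda\sigma^2=\kappa$ and $K^\lambda\le2$. For every $x$, Markov's inequality and a Gaussian integral give
\[
\Pb(x\in U_\theta)\le\E\Big(\frac{\varphi_1(x-\theta)}{\varphi_\kappa(x)}\Big)^\lambda
=K^\lambda e^{\lambda\|x\|^2/(2\kappa)}\cdot\kappa^{-d/2}e^{-\lambda\|x\|^2/(2\kappa)}\le\frac2K .
\]

\emph{The set $U_\theta$ carries much of the target.} The mass of $\varphi_1(\cdot-\theta)$ outside $U_\theta$ is at most
\[
\int\sqrt{\varphi_1(x-\theta)\varphi_\kappa(x)}\dd x
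=\Big(\frac{2\sqrt\kappa}{1+\kappa}\Big)^{d/2}e^{-\|\theta\|^2/(4(1+\kappa))}\le e^{-\|\theta\|^2/(8\kappa)} .
\]
The expectation of the right side is $(1+100\ln K)^{-d/2}\le0.1$. Hence $\E\,p_\theta(U_\theta)\ge0.45$.

\emph{Conclusion.} Take an algorithm that makes at most $Q$ queries, and let $q_\theta$ be its output law on $\hat p_\theta$. Run it on $\varphi_\kappa$ with the same random seed. The queries and the output of that run are independent of $\theta$. With probability at least $1-2(Q+1)/K$, none of these points lies in $U_\theta$.

On that event the two runs coincide, because $\hat p_\theta=\varphi_\kappa$ on the open complement of $U_\theta$. Thus $\E\,q_\theta(U_\theta)\le2(Q+1)/K$. If the algorithm has error at most $\frac14$ on the class, then
\[
0.45-\frac{2(Q+1)}K\le\E\,\TV(p_\theta,q_\theta)\le0.25+0.05 .
\]
This gives $Q+1\ge0.075K\ge K/14$. \qed

\subsection{Proof of Theorem~\ref{thm:train}}

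Reparametrizing time multiplies $\partial_t\ln p_t$, and hence the solution of \eqref{eq:train}, by the derivative of the time change. We may therefore use $\tau$ as time, with $\mathrm d\tau=\mathrm dz/z$.

The function $g$ of Appendix~\ref{app:impl} equals $\partial_\tau\ln w_z$. Put $\bar g=g-\E_{\rho_z}g=\partial_\tau\ln\rho_z$. Then $\osc\bar g\le1$ and $|\bar g|\le1$. The generator of $P_u$ is $\mathcal Af=(\nabla\ln\rho_z+\nabla)\cdot\nabla f$, so the solution of \eqref{eq:train} and its residual are
\[
\phi^T=\nabla\int_0^TP_u\bar g\dd u,\qquad
R(\phi^T)=\bar g+\mathcal A\int_0^TP_u\bar g\dd u=P_T\bar g .
\]

\emph{Defect.} For $z\in[\delta,1/\delta]$, Lemma~\ref{lem:mix} gives $\E_{\rho_z}|R|\le4\delta$. This window has length $2\ln(1/\delta)$ in $\tau$. Outside it, $L^1$ contractivity of $P_T$ gives $\E_{\rho_z}|R|\le\E_{\rho_z}|\bar g|=\|\partial_\tau\rho_z\|_{L^1}$. By Lemma~\ref{lem:outside},
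\[
\Def(\phi^T)\le8\delta\ln(1/\delta)+8\delta\le\varepsilon .
\]
Since $|R|\le1$, the integrated loss obeys the same bound.

\emph{Length.} For $\lambda>0$ we have $(1-e^{-\lambda T})^2/\lambda\le T$. The spectral theorem therefore gives $\E_{\rho_z}\|\phi^T\|^2\le T\Var_{\rho_z}g$. For $z\le1$, Jensen's inequality and $W_z\ge1$ give
\[
\Var_{\rho_z}g\le\E_{\rho_z}g^2\le m_*+\sum_j\beta_j^2m_j\le z+\frac\delta J\sum_j\beta_j^2z^{\beta_j}.
\]
For $z\ge1$ we use $W_z\ge z$ in the same way:
\[
\Var_{\rho_z}g\le\E_{\rho_z}(1-g)^2\le z^{-1}+\frac\delta J\sum_j(1-\beta_j)^2z^{\beta_j-1}.
\]
Take square roots term by term and integrate against $\mathrm dz/z$. Each of the two ranges contributes at most $2+2\sqrt{\delta J}$. Hence
\[
\Len(\phi^T)\le\big(4+4\sqrt{\delta J}\big)\sqrt T\le6\sqrt{JT}.
\]
This completes the proof. \qed

\subsection{Proofs of Proposition~\ref{prop:examples} and Corollary~\ref{cor:gmm}}

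A density $\nu$ is admissible exactly when $\nu e^{\|x\|^2/2}$ is log-convex. This holds for Gaussians with $\Sigma\succeq\Id$, and H\"older's inequality shows that it is preserved under mixing. So all three kinds of density are admissible.

The bound in (i) follows from $(\sum_iw_i\nu_i)^\beta\le\sum_i\nu_i^\beta$. For (ii), a Gaussian integral gives $\Lambda_\beta=(\det\Sigma)^{(1-\beta)/2}$.

For (iii), parametrize the curve by arc length as $(\theta_u)_{0\le u\le\ell}$. Since $\sigma*\varphi_1\le\max_u\varphi_1(\cdot-\theta_u)$,
\[
G_\beta(x)\le\max_u\varphi_{1/\beta}(x-\theta_u)\le\varphi_{1/\beta}(x-\theta_0)+\int_0^\ell\big(\partial_u\varphi_{1/\beta}(x-\theta_u)\big)_+\dd u .
\]
For a unit vector $v$ we have $\int(v\cdot\nabla\varphi_{1/\beta})_+=\sqrt{\beta/2\pi}$. Integrating over $x$ gives $\Lambda_\beta\le1+\ell\sqrt{\beta/2\pi}$.

For the corollary, (i) and (ii) give $\Lambda\le k$, and the second moment is at most $d+r^2$. Finally, $\nabla^2V(x)=\Id-C(x)$, where $C(x)$ is the covariance of the means $\theta_i$ under weights proportional to $w_i\varphi_1(x-\theta_i)$. Since $0\preceq C(x)\preceq r^2\Id$, the hypothesis of Theorem~\ref{thm:main}(c) holds with $H=\max\{1,r^2\}$. \qed

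\end{document}
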